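# Nearly Optimal Quantum Active Regression and Shapley Value Estimation via Steered Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values solve a least squares problem with $n$ unknowns and $2^n-2$ rows, in which each label costs one model evaluation. Musco and Witter solve it to a factor $1+\epsilon$ with $O(n\log n+n/\epsilon)$ evaluations. We show that the exponential height of their matrix, an obstacle for classical algorithms, is a resource for quantum ones. Our main theorem characterizes the quantum label complexity of agnostic regression for *every* matrix whose leverage scores are at most $\epsilon$, up to logarithmic factors in the query count and the accuracy. At rank $d$, all such matrices have classical complexity $\Theta(d/\epsilon)$. Their quantum complexity ranges from about $\sqrt{d/\epsilon}$ to about $d/\sqrt\epsilon$, and a polynomial saving in $d$ requires superpolynomially many rows. The Shapley matrix attains the best possible rate, $\tilde\Theta(\sqrt{n/\epsilon})$, so the Leverage SHAP guarantee can be met with far fewer evaluations than there are features. For regression on all interactions up to order $k$, the rate is $\tilde\Theta(n^{k-1/2}/\sqrt\epsilon)$. The algorithms use *steered sampling*, a generalization of leverage score sampling in which the sampled row depends on a Gaussian vector held in superposition.

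## 1 Introduction

Explaining a prediction usually costs much more than making it. The standard explanation treats the $n$ input features as players in a game $v:2^{[n]}\to\mathbb R$, where $v(S)$ is the model's output when only the features in $S$ are present. Feature $i$ is credited with its Shapley value
$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$
This is its expected marginal contribution when the players arrive in random order. Each value of $v$ requires a run of the model, so the basic question is how few evaluations determine $\boldsymbol\phi$ accurately.

### 1.1 Shapley Value Computation as Active Regression

Identify sets with vectors $z\in\{0,1\}^n$. Put $w(s)=\big(\binom ns s(n-s)\big)^{-1}$ and $\mathbf P=\mathbf I-\frac1n\mathbf{11}^\top$. For $0<|z|<n$, define
$$[\mathbf A_1]_z=\sqrt{w(|z|)}\,z^\top\mathbf P,\qquad b_z=\sqrt{w(|z|)}\Big(v(z)-v(\mathbf 0)-\tfrac{|z|}n\big(v(\mathbf 1)-v(\mathbf 0)\big)\Big).$$
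Then $\boldsymbol\phi$ is the minimizer of $\|\mathbf A_1\mathbf x-\mathbf b\|_2$ whose entries sum to $v(\mathbf 1)-v(\mathbf 0)$ (Charnes et al., 1988; Musco & Witter, 2025). Kernel SHAP subsamples this problem (Lundberg & Lee, 2017). Leverage SHAP subsamples it by leverage scores, which gives a $(1+\epsilon)$-approximate solution for every game (Musco & Witter, 2025).

Interactions are treated in the same way. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\{0,1\}^n$ that vanish at $\mathbf 0$ and $\mathbf 1$. Let $\mathbf A_k$ have column space $\{(\sqrt{w(|z|)}f(z))_z:f\in\mathcal P_k\}$. Regression of $\mathbf b$ on $\mathbf A_k$ defines Faith-Shap (Tsai et al., 2023) and PolySHAP (Fumagalli et al., 2026).

These are *agnostic active regression* problems: the matrix is known, the labels are arbitrary, and only reading labels is expensive. Classically, $O(d/\epsilon)$ labels suffice at rank $d$, however many rows there are (Chen & Price, 2019).

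We study what happens when labels can be read in superposition, as they can when the model is run reversibly on a quantum computer. Write $\mathrm{OPT}=\min_{\mathbf x}\|\mathbf{Ax}-\mathbf b\|_2^2$. Let $Q_\epsilon(\mathbf A)$ be the least number of quantum queries that suffices, for every $\|\mathbf b\|_2\le1$, to find with probability $2/3$ a vector $\tilde{\mathbf x}$ such that
$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le \mathrm{OPT}+\epsilon.\tag{1}$$
A $(1+\epsilon)$-approximation satisfies (1). Conversely, (1) can be upgraded to $(1+\epsilon)\mathrm{OPT}+\eta$ at a cost nearly logarithmic in $1/\eta$ (Corollary 4.4).

### 1.2 Our Contributions

Let $\mathbf A$ have $N$ rows and rank $d$. Let $\mathbf U\in\mathbb R^{N\times d}$ be an orthonormal basis of its column space. For a matrix $\mathbf V\in\mathbb R^{N\times j}$ with rows $\mathbf v_z$, define the *width*
$$\omega(\mathbf V)=\inf_{\pi}\Big(\mathbb E\max_z\frac{\langle\mathbf v_z,\mathbf g\rangle^2}{\pi_z}\Big)^{1/2}.$$
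Here $\mathbf g$ is a standard Gaussian vector and $\pi$ ranges over positive probability vectors. Call $\mathbf V$ an *$\epsilon$-witness* if
$$\|\mathbf V\|_F\le1\qquad\text{and}\qquad\det(\mathbf V^\top\mathbf{UU}^\top\mathbf V)^{1/j}\ge\epsilon/j.$$
Let $\Gamma_\epsilon(\mathbf A)$ be the supremum of $j/\omega(\mathbf V)$ over all $j$ and all $\epsilon$-witnesses, or zero if there are none. Informally, a witness hides $j$ parameters in the labels that a solver must learn, and one query reveals about $\omega(\mathbf V)$ bits about them. Our main result is that this is essentially the only obstruction.

**Theorem 1.1.** *Let $0<\epsilon\le1$ and $\epsilon'=\epsilon/(72(1+\ln d)^3)$. For every matrix $\mathbf A$ of rank $d\ge1$,*
$$Q_\epsilon(\mathbf A)=O\big(\Gamma_{\epsilon'}(\mathbf A)\log^3(2d/\epsilon)\big).$$
*If all leverage scores of $\mathbf A$ are at most $\epsilon$, then $Q_\epsilon(\mathbf A)\ge\Gamma_{10^6\epsilon}(\mathbf A)$.*

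None of the losses depends on $N$, so the theorem is meaningful for exponentially tall matrices. Very tall matrices are in fact the only ones that admit a polynomial saving in the dimension.

**Theorem 1.2.** *Let $\epsilon\le10^{-7}$, and suppose the leverage scores exceeding $\epsilon$ sum to at most $d/4$. Then*
$$\Omega\Big(\frac{d}{\sqrt{\epsilon\min(d,\log 2N)}}\Big)\le Q_\epsilon(\mathbf A)\le O\Big(\frac d{\sqrt\epsilon}\log\frac d\epsilon\Big),$$
*and every classical algorithm for (1) reads $\Omega(d/\epsilon)$ labels.*

The Shapley matrices match the lower bound at every order.

**Theorem 1.3.** *For each fixed $k\ge1$ and all $0<\epsilon\le1/2$,*
$$Q_\epsilon(\mathbf A_k)=O_k\Big(\frac{n^{k-1/2}}{\sqrt\epsilon}\log^{3/2}\frac n\epsilon\Big).$$
*There is $c_k>0$ such that $Q_\epsilon(\mathbf A_k)=\Omega_k(n^{k-1/2}/\sqrt\epsilon)$ whenever $2^{-c_kn}\le\epsilon\le10^{-7}$.*

In particular, take any game with values in $[0,1]$, so that $\|\mathbf b\|_2\le1$. Then $\tilde O(\sqrt{n/\epsilon}\,\log(1/\eta))$ quantum evaluations give the Leverage SHAP guarantee up to an additive $\eta$. The following table omits logarithmic factors.

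| Matrix | Classical | Quantum mean estimation | This work (tight) |
|---|---|---|---|
| $N\le\mathrm{poly}(d/\epsilon)$, small leverage | $d/\epsilon$ | $d/\sqrt\epsilon$ | $d/\sqrt\epsilon$ |
| Shapley values | $n/\epsilon$ | $n/\sqrt\epsilon$ | $\sqrt{n/\epsilon}$ |
| Interactions up to order $k$ | $n^k/\epsilon$ | $n^k/\sqrt\epsilon$ | $n^{k-1/2}/\sqrt\epsilon$ |

### 1.3 Related Work

**Quantum Shapley values and mean estimation.** Burge et al. (2024) use amplitude estimation to approximate one Shapley value at a time. A stronger baseline, shown in the table, applies the multivariate estimator of Cornelissen et al. (2022) to leverage score samples. They also prove that general mean estimation has no quantum advantage below $d$ queries. Regression escapes that bound because the rows are known and the algorithm chooses which labels to read.

**Quantum regression.** Chen & de Wolf (2021) and Liu & Ji (2025) study regression when the data matrix must itself be queried. Bernstein & Vazirani (1997) and Montanaro (2012) learn exact polynomials over finite fields. Heinrich (2004) studies quantum approximation of identity maps between $L_p$ spaces. We know of no earlier characterization for general matrices with arbitrary residuals.

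**Techniques.** Reading a vector from a linear phase is due to Jordan (2005). Gilyén et al. (2019) combined it with high-order difference formulas. Our phases come from the operator of Kothari & O'Donnell (2023), which Tang (2025) also applied to multivariate means. The filter in Section 3.2 is the device behind Pisier's bound on the $K$-convexity constant, and Appendix B resembles the volume arguments of Milman and Pisier; see Pisier (1989) for both. The lower bound combines the polynomial method (Beals et al., 2001) with band-limited priors, which appear in quantum metrology (Górecki et al., 2020).

## 2 Background and Notation

**Notation.** The rows of $\mathbf U$ are $\mathbf u_z$, and $\ell_z=\|\mathbf u_z\|_2^2$ are the leverage scores. By the Pythagorean theorem, (1) is equivalent to estimating $\mathbf U^\top\mathbf b$ within distance $\sqrt\epsilon$. The nuclear norm is $\|\cdot\|_*$. We write $\Phi$ for the normal distribution function and $I(p)=\Phi'(\Phi^{-1}(p))$. Since $I$ is concave, $I(p)\ge p(1-p)/2$.

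**Queries.** A query maps $|z,a\rangle$ to $|z,a\oplus e_z(b_z)\rangle$, where the algorithm chooses measurable encodings $e_z$ into bit strings of some finite length. If labels are stored as bit strings, two calls to the usual oracle implement this query. The lower bounds hold at every precision.

Only queries are counted. We describe algorithms using real arithmetic and a register in $L^2(\mathbb R^j)$. Rounding the labels, and approximating the controlled operations and final measurement on a sufficiently fine finite partition, gives a finite algorithm with arbitrarily small additional error.

**Preliminaries.** Suppose an estimate is within $\tau$ of its target with probability $2/3$. Among $O(\log(2/\delta))$ independent copies, select one within $2\tau$ of a majority. It is within $3\tau$ of the target with probability $1-\delta$. We call this *amplification*.

**Fact 2.1** (Kothari & O'Donnell, 2023, Theorem 1.1). *Let $X$ be a random variable on a known finite probability space, with mean $\mu$ and unknown standard deviation $\sigma$. With $O(m)$ quantum queries to $X$, one can estimate $\mu$ within $\sigma/m$ with probability $2/3$.*

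**Fact 2.2** (Urysohn; see Pisier, 1989). *Let $\beta_j\le(2\pi e/j)^{j/2}$ be the volume of the unit ball in $\mathbb R^j$. Every compact convex $\mathcal S\subset\mathbb R^j$ satisfies*
$$(\mathrm{vol}(\mathcal S)/\beta_j)^{1/j}\le\mathbb E\max_{\mathbf x\in\mathcal S}\langle\mathbf x,\mathbf g\rangle\big/\mathbb E\|\mathbf g\|_2.$$

We also use the elementary bounds
$$\|\mathbf V\|_F\le\omega(\mathbf V)\le\|\mathbf V\|_F\sqrt{\min(j,4\ln2N)}.\tag2$$
The first holds because a maximum dominates a $\pi$-average. For the second, take $\pi_z\propto\|\mathbf v_z\|_2^2$, passing to a limit if some rows vanish. Then apply either Cauchy–Schwarz, or Jensen's inequality with $\mathbb Ee^{g_1^2/4}=\sqrt2$.

For $\epsilon\le1$, the matrix $\sqrt{\epsilon/d}\,\mathbf U$ is an $\epsilon$-witness. Every witness has $j\le d$ and, by the AM–GM inequality, $\|\mathbf V\|_F^2\ge\epsilon$. Therefore
$$\sqrt{d/\epsilon}\le\Gamma_\epsilon(\mathbf A)\le d/\sqrt\epsilon.\tag3$$

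## 3 Steered Sampling

**Definition 3.1.** A *steered sampler of cost $\kappa$* for $\mathbf M\in\mathbb R^{j\times N}$ is a jointly distributed triple $(\mathbf g,z,c)$, consisting of a standard Gaussian vector in $\mathbb R^j$, a label index, and a real weight, such that for all $\mathbf b$,
$$\mathbb E[\mathbf g\,c\,b_z]=\mathbf{Mb},\qquad\mathbb E[c^2b_z^2]\le\kappa^2\|\mathbf b\|_2^2.$$
The infimum of the possible costs is denoted $\kappa(\mathbf M)$.

One sampler is always available. Let $\mathbf m_z$ be the columns of $\mathbf M$. Draw $z$ independently of $\mathbf g$ with probability $q_z=\|\mathbf m_z\|_2^2/\|\mathbf M\|_F^2$, and set $c=\langle\mathbf m_z,\mathbf g\rangle/q_z$. This shows that
$$\kappa(\mathbf M)\le\|\mathbf M\|_F.\tag4$$
For $\mathbf M=\mathbf U^\top$ it is exactly leverage score sampling, and its cost is $\sqrt d$. Letting $\mathbf g$ influence the choice of row can be much cheaper.

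### 3.1 Analytical Form of the Shapley Sampler

Musco and Witter prove that $\mathbf A_1^\top\mathbf A_1=\mathbf P/n$. Hence $\sqrt n\,\mathbf A_1^\top\mathbf b$ is an isometric image of $\mathbf U^\top\mathbf b$, and it suffices to estimate the former. Associate with $\mathbf b$ the game
$$f(z)=b_z/\sqrt{n\,w(|z|)},\qquad f(\mathbf 0)=f(\mathbf 1)=0.\tag5$$
By the regression formula of Section 1.1, the Shapley vector of $f$ is $\sqrt n\,\mathbf A_1^\top\mathbf b$.

**Lemma 3.2.** $\kappa(\sqrt n\,\mathbf A_1^\top)^2\le16(1+\ln n)$.

*Proof.* Sort the entries of $\mathbf g\in\mathbb R^n$ in decreasing order. Let $z^s$ be the set of the top $s$ coordinates, and let $D_s=g_{(s)}-g_{(s+1)}$. Put
$$\alpha_s=\frac1s+\frac1{n-s}=n\binom nsw(s),\qquad\Sigma=\sum_{s=1}^{n-1}\alpha_s\le2(1+\ln n).$$
Independently draw $s$ with probability $\alpha_s/\Sigma$. Take $z=z^s$ and $c=\Sigma D_s/(\alpha_s\sqrt{nw(s)})$. Summation by parts gives
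$$\mathbb E[cb_z\mid\mathbf g]=\sum_{s=1}^{n-1}D_sf(z^s)=\sum_{s=1}^ng_{(s)}\big(f(z^s)-f(z^{s-1})\big).$$
This is the extension of $f$ introduced by Lovász (1983). It is Lipschitz, and its gradient is the vector of marginal contributions in the order determined by $\mathbf g$. That order is uniform, so Gaussian integration by parts shows that $\mathbb E[\mathbf g\,cb_z]$ is the Shapley vector of $f$.

Next, $(\Phi^{-1})'(p)=1/I(p)\le2/p+2/(1-p)$. So $D_s$ is at most twice the sum of the corresponding gaps in the samples $-\ln\Phi(g_i)$ and $-\ln(1-\Phi(g_i))$. Each sample consists of independent standard exponentials, and the two gaps are exponential with means $1/(n-s)$ and $1/s$. Thus $\mathbb ED_s^2\le8\alpha_s^2$. The order is independent of the sorted values, so
$$\mathbb E[c^2b_z^2]=\sum_s\frac\Sigma{\alpha_s}\,\mathbb ED_s^2\;\mathbb Ef(z^s)^2\le8\Sigma\sum_s\alpha_s\mathbb Ef(z^s)^2=8\Sigma\|\mathbf b\|_2^2.\qquad\square$$

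### 3.2 Our Algorithm

The goal is to put the phase $e^{\mathrm iK\langle\mathbf y,\mathbf{Mb}\rangle}$ on a Gaussian superposition of vectors $\mathbf y$. A Fourier transform then reveals all of $\mathbf{Mb}$. The first ingredient turns a mean into a phase.

**Lemma 3.3.** *Let $X=a_zb_z$, where the coefficients $a_z$ and the distribution of $z$ are known. Let $\mu$ and $\sigma$ be its mean and standard deviation. For every $K>0$ and integer $m\ge1$, there is a unitary $W$ using $O(m)$ queries such that*
$$\big\|W|0\rangle-e^{\mathrm iK\mu}|0\rangle\big\|\le3K\sigma/m+0.01.$$

The proof is in Appendix A.

The second ingredient removes nonlinear terms. By Bernstein's inequality, a polynomial $h$ of degree at most $D$ satisfies $|h'(0)|\le2D\max_{|\rho|\le1/2}|h(\rho)|$. The Hahn–Banach theorem therefore gives a signed measure $\lambda$ on $[-1/2,1/2]$, of total variation $\|\lambda\|\le2D$, whose moments $\lambda_r=\int\rho^r\,d\lambda$ satisfy
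$$\lambda_r=\mathbb 1[r=1]\quad(0\le r\le D),\qquad|\lambda_r|\le D2^{-D}\quad(r>D).\tag6$$

For each $\mathbf y\in\mathbb R^j$, define a random variable $X_{\mathbf y}$ as follows. Draw $\rho$ from $|\lambda|/\|\lambda\|$, and let $\varsigma$ be the sign of $\lambda$ at $\rho$. Set $\mathbf g=\rho\mathbf y+\sqrt{1-\rho^2}\,\mathbf y'$ with a fresh Gaussian $\mathbf y'$. Draw $(z,c)$ from the sampler conditioned on $\mathbf g$. Finally, set
$$X_{\mathbf y}=a_z(\mathbf y)\,b_z,\qquad a_z(\mathbf y)=\|\lambda\|\;\mathbb E[\varsigma c\mid\mathbf y,z].$$

> **Algorithm 1** (Steered estimation)
>
> **Input:** a steered sampler of cost $\kappa$ for $\mathbf M$, query access to $\mathbf b$, and an accuracy $\tau$.
>
> **Output:** an estimate of $\mathbf{Mb}$.
>
> 1. Set $K=5\sqrt j/\tau$. Take the least $D\ge1$ with $K\kappa D2^{-D}\le0.01$, and $m=\lceil600K\kappa D\rceil$.
> 2. Prepare the state with amplitudes proportional to $e^{-\|\mathbf y\|_2^2/4}$.
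> 3. Controlled on $\mathbf y$, apply the unitary of Lemma 3.3 for $X_{\mathbf y}$.
> 4. Measure the $\mathbf y$ register in the Fourier basis, and return the outcome divided by $K$.

## 4 Theoretical Guarantees

Appendix A proves the following guarantee for Algorithm 1.

**Theorem 4.1.** *Let $\|\mathbf b\|_2\le1$ and $T=2+\kappa\sqrt j/\tau$. After amplification, Algorithm 1 estimates $\mathbf{Mb}$ within distance $\tau$ with probability $1-\delta$, using $O(T\log T\log(2/\delta))$ queries.*

With (4), this gives the upper bound of Theorem 1.2. With Lemma 3.2, it gives the upper bound of Theorem 1.3 for $k=1$. Appendix D completes the proof of Theorem 1.3.

Steered sampling is nearly optimal in general because its cost is dual to the width.

**Lemma 4.2.** *The set $\{\mathbf M\in\mathbb R^{j\times N}:\kappa(\mathbf M)\le1\}$ is closed and convex, and the supremum of $\mathrm{tr}(\mathbf{MV})$ over it equals $\omega(\mathbf V)$.*

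Appendix B proves the lemma and uses it to build cheap samplers whenever no narrow witness exists. This gives the upper bound of Theorem 1.1. The lower bound follows from the next result, proved in Appendix C.

**Theorem 4.3.** *Let $\mathbf V\in\mathbb R^{N\times j}$ be a $10^6\epsilon$-witness such that $\ell_z\le\epsilon$ whenever $\mathbf v_z\ne\mathbf 0$. Then $Q_\epsilon(\mathbf A)\ge j/\omega(\mathbf V)$. A classical algorithm for (1) needs at least $j/\|\mathbf V\|_F^2$ labels.*

Finally, we pass to relative error. No knowledge of $\mathrm{OPT}$ is needed.

**Corollary 4.4.** *Let $\|\mathbf b\|_2\le1$, let $\epsilon,\eta,\delta\in(0,1/2]$, and put $L=\lceil\log_2(1/\eta)\rceil$. With $O(Q_{\epsilon/1296}(\mathbf A)\,L\log(L/\delta))$ queries, one can find with probability $1-\delta$ a vector satisfying*
$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le(1+\epsilon)\mathrm{OPT}+\eta.$$

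The proof is in Appendix A. For $\mathbf A_1$, return $\tilde{\boldsymbol\phi}=\mathbf P\tilde{\mathbf x}+\frac{v(\mathbf 1)-v(\mathbf 0)}n\mathbf 1$. This vector has the correct sum, and $\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le n(\epsilon\,\mathrm{OPT}+\eta)$. In terms of Musco and Witter's parameter $\gamma=\mathrm{OPT}/\|\mathbf A_1\boldsymbol\phi\|_2^2$, the squared error is at most $\epsilon\gamma\|\boldsymbol\phi\|_2^2+n\eta$.

## 5 Conclusion

For matrices with small leverage scores, classical label complexity depends only on the rank, while quantum label complexity also depends on the geometry of the rows. Steered sampling captures this dependence up to logarithms, and the Shapley matrix is as favorable as any.

Our bounds concern queries. The Shapley sampler is explicit, but we have not analyzed gate counts, and the samplers behind Theorem 1.1 are obtained by duality. A characterization for matrices with many large leverage scores remains open.

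## Appendix A. Proof of the Estimation Guarantees

*Proof of Lemma 3.3.* The bound is trivial unless $\zeta=K\sigma/m\le1$. Run Fact 2.1 coherently, taking a median of constantly many runs. This produces an estimate $t$ with $|t-\mu|\le\sigma/m$, except on a branch of squared norm at most $10^{-5}$.

Let $q$ be the distribution of $z$. In a fresh register, prepare $\mathbf s=\sum_z\sqrt{q_z}|z\rangle$. Controlled on $t$, define
$$Y=\frac K{2m}\,\mathrm{diag}(a_zb_z-t),\qquad G=(2\mathbf{ss}^*-\mathbf I)\frac{\mathbf I+\mathrm iY}{\mathbf I-\mathrm iY}.$$
The operator $G$ is unitary and uses two queries. Apply $e^{\mathrm iKt}G^m$, then undo the preparation of $\mathbf s$ and the computation of $t$. This defines $W$.

Fix a good $t$, and put $\bar y=\mathbf s^*Y\mathbf s=K(\mu-t)/2m$. Then $|\bar y|\le\zeta/2m$ and $\|Y\mathbf s\|\le\zeta/\sqrt2$. The vector $\mathbf x=(\mathbf I-\mathrm iY)\mathbf s$ satisfies $G\mathbf x=\mathbf x+2\mathrm i\bar y\,\mathbf s$. Hence
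$$\|G\mathbf x-e^{2\mathrm i\bar y}\mathbf x\|\le2|\bar y|\,\|Y\mathbf s\|+2\bar y^2\|\mathbf x\|\le1.5\,\zeta^2/m.$$
Telescoping over $m$ steps and replacing $\mathbf x$ by $\mathbf s$ gives
$$\|G^m\mathbf s-e^{\mathrm iK(\mu-t)}\mathbf s\|\le1.5\zeta^2+\sqrt2\zeta\le3\zeta.$$
So, up to error $3\zeta$, every good branch acquires the same phase $e^{\mathrm iK\mu}$. The bad branch contributes at most $2\sqrt{10^{-5}}<0.01$. Uncomputation preserves these distances. $\square$

*Proof of Theorem 4.1.* Let $\psi(\mathbf g)=\mathbb E[cb_z\mid\mathbf g]$, and decompose it as $\sum_r\psi_r$ by Hermite degree. Definition 3.1 gives $\mathbb E\psi^2\le\kappa^2$ and $\psi_1(\mathbf y)=\langle\mathbf y,\mathbf{Mb}\rangle$.

Averaging over $\mathbf y'$ multiplies $\psi_r$ by $\rho^r$. So the mean of $X_{\mathbf y}$ is $\mu(\mathbf y)=\sum_r\lambda_r\psi_r(\mathbf y)$. For Gaussian $\mathbf y$, orthogonality and (6) give
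$$\|\mu-\psi_1\|_{L^2}\le\kappa D2^{-D}.$$
When $\mathbf y$ is Gaussian, so is $\mathbf g$. Jensen's inequality therefore gives $\mathbb EX_{\mathbf y}^2\le4D^2\kappa^2$.

By Lemma 3.3 and the triangle inequality in $L^2$, the state after Step 3 is within
$$6K\kappa D/m+0.01+K\kappa D2^{-D}\le0.03$$
of the state with amplitudes proportional to $e^{-\|\mathbf y\|_2^2/4+\mathrm iK\langle\mathbf y,\mathbf{Mb}\rangle}$ and clean ancillas.

A Fourier measurement of that state has law $\mathcal N(K\mathbf{Mb},\mathbf I/4)$. After division by $K$, its mean squared error is $j/4K^2=\tau^2/100$. By Markov's inequality, the actual algorithm has error at most $\tau/3$ with probability at least $1-0.09-0.03$. Since $D=O(\log T)$ and $m=O(T\log T)$, amplification completes the proof. $\square$

*Proof of Corollary 4.4.* Let $\mathbf x^*=\mathbf U^\top\mathbf b$, $\mathbf x_0=\mathbf 0$, and $\alpha=\sqrt\epsilon/6$. In round $t=0,\dots,L-1$, run the amplified algorithm for (1), with accuracy $\alpha/2$ and failure probability $\delta/L$, on the labels $\alpha2^t(\mathbf b-\mathbf{Ux}_t)$. Divide its estimate by $\alpha2^t$ and project onto the ball of radius $2^{-t}$. Add the result to $\mathbf x_t$ to obtain $\mathbf x_{t+1}$. With probability $1-\delta$, every call on labels of norm at most one succeeds.

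Suppose that $\|\mathbf x_t-\mathbf x^*\|_2\le2^{-t}$ and $2\alpha\sqrt{\mathrm{OPT}}\le2^{-t}$. The labels in round $t$ then have norm at most $\alpha+1/2\le1$, so $\|\mathbf x_{t+1}-\mathbf x^*\|_2\le2^{-t-1}$.

If the second condition holds in every round, the final error is at most $2^{-L}\le\eta$. Otherwise, let $t$ be the first round in which it fails. The remaining updates have total length at most $2\cdot2^{-t}$, so the final error is at most $3\cdot2^{-t}<\sqrt{\epsilon\,\mathrm{OPT}}$. In both cases, choose $\tilde{\mathbf x}$ with $\mathbf A\tilde{\mathbf x}=\mathbf{Ux}_L$. $\square$

## Appendix B. Proof of the General Upper Bound

*Proof of Lemma 4.2.* Scaling the weight shows that $\kappa$ is homogeneous, and mixing samplers shows that its unit ball is convex. By (4), $\kappa$ is a finite seminorm, so the ball is closed.

A sampler represents $\mathbf M=\mathbb E[c\,\mathbf g\mathbf e_z^\top]$, where $\mathbf e_z$ is a standard basis vector. Thus $\mathrm{tr}(\mathbf{MV})=\mathbb E[c\langle\mathbf v_z,\mathbf g\rangle]$. The cost is at most one exactly when $\mathbb E[c^2\mathbb 1_{z=i}]\le1$ for every $i$.

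Fix the joint law of $(\mathbf g,z)$, and let $a_i=\mathbb E[\mathbb 1_{z=i}\langle\mathbf v_i,\mathbf g\rangle^2]$. By Cauchy–Schwarz, the best weight gives $\sum_i\sqrt{a_i}$, whose square equals $\inf_\pi\sum_ia_i/\pi_i$.

As the joint law varies, the vectors $\mathbf a$ form a bounded convex set. Apply Sion's minimax theorem to its closure, using that $\sum_ia_i/\pi_i$ is linear in $\mathbf a$ and convex in $\pi$:
$$\sup_{\mathbf a}\inf_\pi\sum_i\frac{a_i}{\pi_i}=\inf_\pi\sup_{\mathbf a}\sum_i\frac{a_i}{\pi_i}=\inf_\pi\mathbb E\max_i\frac{\langle\mathbf v_i,\mathbf g\rangle^2}{\pi_i}=\omega(\mathbf V)^2.\qquad\square$$

In particular, $\omega$ is subadditive. Adding zero columns does not change it, so $\omega([\mathbf V_1,\mathbf V_2])\le\omega(\mathbf V_1)+\omega(\mathbf V_2)$. Jensen's inequality also gives $\omega(\mathbf{VC})\le\omega(\mathbf V)$ whenever $\mathbf C$ has orthonormal columns.

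Put $\Gamma=\Gamma_{\epsilon'}(\mathbf A)$, $H=1+\ln d$, and $\tau=H\sqrt{2\epsilon'}$. For a subspace $E\subseteq\mathbb R^d$, let $\mathbf B_E$ denote $\mathbf U^\top$ followed by projection onto $E$, written in an orthonormal basis of $E$.

**Lemma B.1.** *Every subspace $F\subseteq\mathbb R^d$ of dimension $j\ge1$ contains a subspace $E$ of dimension greater than $j/2$ such that, for all $\mathbf V$,*
$$\|\mathbf B_E\mathbf V\|_*\le\tau\Big(\frac{2\Gamma}{\sqrt j}\,\omega(\mathbf V)+\sqrt j\,\|\mathbf V\|_F\Big).\tag7$$

*Proof.* Suppose not, and start from $E_1=F$. While $\dim E_t>j/2$, choose $\mathbf V$ violating (7) on $E_t$. Scale it so that the expression in parentheses equals $\sqrt j$. Then
$$\omega(\mathbf V)\le j/2\Gamma,\qquad\|\mathbf V\|_F\le1,\qquad\|\mathbf B_{E_t}\mathbf V\|_*>\tau\sqrt j.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf B_{E_t}\mathbf V$. Since $\sum_{r\le j}1/r\le H$, some index $r_t$ satisfies $r_t\sigma_{r_t}\ge\tau\sqrt j/H$.

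Let $\mathbf C$ hold the top $r_t$ right singular vectors, and set $\mathbf V_t=(r_t/j)\mathbf{VC}$. Then $\omega(\mathbf V_t)\le r_t/2\Gamma$ and $\|\mathbf V_t\|_F\le r_t/j$. Moreover, all $r_t$ singular values of $\mathbf B_{E_t}\mathbf V_t$ are at least $\sqrt{2\epsilon'/j}$. Let $R_t\subseteq E_t$ be the range of this matrix, and let $E_{t+1}$ be its orthogonal complement in $E_t$.

The process stops with $J=\sum_tr_t\in[j/2,j]$. The concatenation $\mathbf W=[\mathbf V_1,\mathbf V_2,\dots]$ has $J$ columns, $\|\mathbf W\|_F\le1$, and $\omega(\mathbf W)\le J/2\Gamma$.

For $t'>t$, the space $R_{t'}$ lies in $E_{t+1}$ and is therefore orthogonal to the columns of $\mathbf U^\top\mathbf V_t$. So the projection of $\mathbf U^\top\mathbf W$ onto $\bigoplus_tR_t$ is block triangular. Projection cannot increase a Gram determinant, which gives
$$\det(\mathbf W^\top\mathbf{UU}^\top\mathbf W)^{1/J}\ge2\epsilon'/j\ge\epsilon'/J.$$
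Thus $\mathbf W$ is an $\epsilon'$-witness with $J/\omega(\mathbf W)\ge2\Gamma$. This is impossible, since $0<\Gamma<\infty$ by (3). $\square$

*Proof of the upper bound in Theorem 1.1.* Take $E\subseteq F$ from Lemma B.1. By Lemma 4.2, the right side of (7) is the support function of the closed convex set
$$\big\{\mathbf M+\mathbf R:\ \kappa(\mathbf M)\le2\Gamma\tau/\sqrt j,\ \ \|\mathbf R\|_F\le\tau\sqrt j\big\}.$$
Since the trace is at most the nuclear norm, the separation theorem places $\mathbf B_E$ in this set. Write $\mathbf B_E=\mathbf M+\mathbf R$ accordingly.

Fewer than $j/4$ singular values of $\mathbf R$ exceed $2\tau$. Removing their left singular directions from $E$ leaves a subspace $E'$ of dimension greater than $j/4$. The projection of $\mathbf{Rb}$ onto $E'$ has norm at most $2\tau$. Theorem 4.1 estimates $\mathbf{Mb}$ within $\tau$, with $T=O(\Gamma)$. We therefore obtain the projection of $\mathbf U^\top\mathbf b$ onto $E'$ within $3\tau$.

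Start from $F=\mathbb R^d$, and repeatedly replace $F$ by the orthogonal complement of $E'$ in $F$. There are at most $1+\log_{4/3}d\le4H$ rounds. Their errors are orthogonal, so the total squared error is at most $4H\cdot9\tau^2=\epsilon$. With failure probability $1/(12H)$ per round, the number of queries is $O(H\log(2H)\,\Gamma\log(2\Gamma))$. The stated bound follows from (3). $\square$

## Appendix C. Proof of the Lower Bounds

*Proof of Theorem 4.3.* We use labels whose distribution has no high frequencies in a hidden parameter.

**The instance.** The density
$$h(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4$$
has mean zero and variance $12$, and its Fourier transform is supported on $[-1,1]$. Draw the entries of $\boldsymbol\theta\in\mathbb R^j$ and $\boldsymbol\xi\in\mathbb R^N$ independently from $h$. For a probability vector $\pi$ chosen below, set
$$b_z=\langle\mathbf v_z,\boldsymbol\theta\rangle+\sqrt{\pi_z}\,\xi_z\quad\text{if }\mathbf v_z\ne\mathbf 0,\qquad b_z=0\quad\text{otherwise}.$$
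Then $\mathbb E\|\mathbf b\|_2^2\le24$. The assumption on leverage scores gives $\mathbb E\|\mathbf U^\top(\mathbf b-\mathbf V\boldsymbol\theta)\|_2^2\le12\epsilon$. Except with probability $0.2$, these two norms are at most $16$ and $11\sqrt\epsilon$.

Run an algorithm for (1) on $\mathbf b/16$ and rescale its answer. With probability greater than $0.4$, it estimates $\mathbf U^\top\mathbf V\boldsymbol\theta$ within $27\sqrt\epsilon$. For each outcome $o$, this event confines $\boldsymbol\theta$ to a possibly empty ellipsoid $\mathcal E_o$. The determinant condition on $\mathbf V$ gives
$$\mathrm{vol}(\mathcal E_o)\le\beta_j(0.027\sqrt j)^j.\tag8$$

**Quantum algorithms.** Suppose the algorithm makes $m<j/\omega(\mathbf V)$ queries. Choose $\pi$ so that the body $\mathcal K=\mathrm{conv}\{\pm\mathbf v_z/\sqrt{\pi_z}\}$ satisfies $m\,\mathbb E\max_{\mathbf x\in\mathcal K}\langle\mathbf x,\mathbf g\rangle\le j$.

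Every matrix entry of a query is an indicator function of a single label. Hence the probability of outcome $o$, given $\mathbf b$, is a finite linear combination of products of at most $2m$ such indicators.

Let $F_o(\boldsymbol\theta)\ge0$ be the joint density of $\boldsymbol\theta$ and the outcome $o$. Let $h_z$ be the density of $\sqrt{\pi_z}\xi_z$. Then $F_o$ is a finite linear combination of integrals, over the variables $x_z$, of functions
$$\prod_{i=1}^jh(\theta_i)\prod_{z\in S}h_z\big(x_z-\langle\mathbf v_z,\boldsymbol\theta\rangle\big),\qquad|S|\le2m.$$
As a function of $\boldsymbol\theta$, the factor indexed by $z$ has its frequencies in the segment $[-1,1]\,\mathbf v_z/\sqrt{\pi_z}$. Frequencies add under multiplication. By Fubini's theorem, the Fourier transform of $F_o$ is therefore supported on
$$\mathcal S=[-1,1]^j+2m\mathcal K.$$
Fourier inversion now gives $F_o\le(2\pi)^{-j}\mathrm{vol}(\mathcal S)\int F_o$ almost everywhere.

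We have $\mathbb E\max_{\mathbf x\in\mathcal S}\langle\mathbf x,\mathbf g\rangle\le3j$ and $\mathbb E\|\mathbf g\|_2\ge\sqrt{j/2}$. Fact 2.2 gives $\mathrm{vol}(\mathcal S)\le\beta_j(3\sqrt{2j})^j$. Combining this with (8) and $\sum_o\int F_o=1$,
$$\sum_o\int_{\mathcal E_o}F_o\le\big(3\sqrt2\,e\cdot0.027\big)^j<0.4.$$
This contradicts the success probability.

**Classical algorithms.** This part is the standard Gaussian argument. Draw $\boldsymbol\theta$ and $\boldsymbol\xi$ as standard Gaussians instead, which only improves the moment bounds, and take $\pi_z=\|\mathbf v_z\|_2^2/\|\mathbf V\|_F^2$.

After $m\le j/\|\mathbf V\|_F^2$ adaptive queries, the posterior of $\boldsymbol\theta$ is Gaussian. Its precision matrix is $\mathbf I+\sum\mathbf v_z\mathbf v_z^\top/\pi_z$, summed over the nonzero rows that were read. This matrix has trace at most $2j$, and so determinant at most $2^j$. By (8), the posterior mass of $\mathcal E_o$ is at most $(0.027\sqrt{2e})^j<0.4$, again a contradiction. $\square$

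*Proof of the lower bounds in Theorem 1.2.* Obtain $\mathbf U'$ from $\mathbf U$ by zeroing the rows with $\ell_z>\epsilon$. The matrix $\mathbf U^\top\mathbf U'=\mathbf U'^\top\mathbf U'\preceq\mathbf I$ has trace at least $3d/4$. So at least $j=\lceil d/2\rceil$ of its eigenvalues are at least $1/2$. Let $\mathbf C$ hold $j$ corresponding orthonormal eigenvectors.

Then $\mathbf V=2000\sqrt{\epsilon/j}\,\mathbf U'\mathbf C$ is a $10^6\epsilon$-witness with $\|\mathbf V\|_F\le2000\sqrt\epsilon\le1$. Apply Theorem 4.3 and (2). $\square$

## Appendix D. Higher-Order Interactions

We prove Theorem 1.3. Let $\sigma_p^2=p(1-p)$ and $d\nu=dp/\sigma_p^2$ on $(0,1)$. Write $\mathbb E_p$ for expectation over independent Bernoulli($p$) bits, and put
$$\hat f_p(T)=\sigma_p^{-|T|}\,\mathbb E_p\Big[f(z)\prod_{i\in T}(z_i-p)\Big].$$
The Beta integral gives $nw(s)=\int p^s(1-p)^{n-s}d\nu$. So for $\mathbf b$ and $f$ related by (5), Parseval's identity yields
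$$\|\mathbf b\|_2^2=\int\mathbb E_p[f^2]\,d\nu=\sum_{T\subseteq[n]}\int\hat f_p(T)^2\,d\nu.\tag9$$

**Reduction to Fourier coefficients.** For $1\le r\le k$, let $\mathcal H_r\subset L^2(\nu)$ consist of $\sigma_p^r$ times polynomials in $p$ of degree at most $k$. Let $\mathcal H_0$ consist of $\sigma_p^2$ times such polynomials. Fix orthonormal bases of these spaces, independent of $n$. For $r\ge1$, the basis elements satisfy $|h(p)|\le C_k\sigma_p^r$.

If $f\in\mathcal P_k$, expansion in monomials shows that $\hat f_p(T)$ lies in $\mathcal H_{|T|}$ for $|T|\le k$ and vanishes otherwise. For $T=\emptyset$, this uses $f(\mathbf 0)=f(\mathbf 1)=0$.

Let $\mathbf{Mb}$ list the numbers $\int h(p)\hat f_p(T)\,d\nu$ over all $|T|\le k$ and all basis elements $h$ of $\mathcal H_{|T|}$. By (9), $\mathbf M$ is a contraction, and $\langle\mathbf u,\mathbf b\rangle=\langle\mathbf{Mu},\mathbf{Mb}\rangle$ for every $\mathbf u$ in the column space of $\mathbf A_k$. Hence $\mathbf U^\top\mathbf b=(\mathbf{MU})^\top\mathbf{Mb}$, and it suffices to estimate $\mathbf{Mb}$.

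The matrix $\mathbf M$ has $O_k(1)$ blocks, one for each pair $(r,h)$. A block with $r=0$ is a single row, of cost at most one by (4). For $r\ge1$, restrict the integrals to $[p_0,1-p_0]$. By Cauchy–Schwarz and (9), this introduces squared error at most $2C_k^2p_0$ in the block. Take $p_0$ to be a sufficiently small multiple of $\epsilon$, depending on $k$. The interval then has mass $Z=O_k(\log(1/\epsilon))$ under $\nu$.

**A sampler for one block.** Let $\mathbf g=(g_T)_{|T|=r}$ be Gaussian.

1. Draw $p$ from $\nu/Z$ on $[p_0,1-p_0]$, and draw a uniformly random $S\subseteq[n]$.
2. For $i\notin S$, draw independent Bernoulli($p$) bits $z_i$.
3. For $R\subseteq[n]\setminus S$ with $|R|=r-1$, put $a_R=\prod_{i\in R}(z_i-p)$. Let $\rho=\|\mathbf a\|_2\le n^{(r-1)/2}$.
4. For $i\in S$, put $\xi_i=\rho^{-1}\sum_Ra_Rg_{R\cup\{i\}}$, using a fresh Gaussian if $\rho=0$. Set $z_i=\mathbb 1[\xi_i>\Phi^{-1}(1-p)]$.

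The $\xi_i$ use disjoint entries of $\mathbf g$. Given Steps 1–3, they are independent standard Gaussians. So given $(p,S)$, all bits of $z$ are independent Bernoulli($p$).

If $|T\cap S|\ne1$, then $g_T$ is unused. If $T=R\cup\{i\}$ with $T\cap S=\{i\}$, then the conditional mean of $\rho g_T$ given $\boldsymbol\xi$ and Steps 1–3 is $a_R\xi_i$. The conditional mean of $\xi_i$ given $z_i$ is $I(p)(z_i-p)/\sigma_p^2$. Since $|T\cap S|=1$ has probability $r2^{-r}$,
$$\mathbb E[g_T\,\rho f(z)\mid p]=r2^{-r}I(p)\,\sigma_p^{r-2}\hat f_p(T).$$
Choose the weight $c$ so that
$$cb_z=\frac{2^rZ\,h(p)\,\sigma_p^{2-r}}{r\,I(p)}\,\rho f(z).$$
If $z\in\{\mathbf 0,\mathbf 1\}$, return any row with weight zero. Then $\mathbb E[\mathbf g\,cb_z]$ is the truncated block.

The coefficient of $f(z)$ above is $O_k(Zn^{(r-1)/2})$, and (9) gives $\mathbb Ef(z)^2\le\|\mathbf b\|_2^2/Z$. So the cost is $O_k(\sqrt{Zn^{r-1}})$. Theorem 4.1, with $j\le n^r$ and $\tau$ a small multiple of $\sqrt\epsilon$, proves the upper bound.

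**The lower bound.** We verify the hypothesis of Theorem 1.2. For $f\in\mathcal P_k$, the function $\Psi(p)=\mathbb E_p[f^2]/\sigma_p^2$ is a nonnegative polynomial of degree at most $2k-2$. By equivalence of norms and (9),
$$\max_{[0,1]}\Psi\le C_k'\int_0^1\Psi\,dp=C_k'\|\mathbf b\|_2^2.$$
Set $\alpha=1/(32C_k')$. If $s\le\alpha n$, Markov's inequality shows that the $\mathrm{Beta}(s,n-s)$ distribution has at least half its mass in $[0,2\alpha]$. Therefore
$$\sum_{|z|\le\alpha n}b_z^2\le2\int_0^{2\alpha}\Psi\,dp\le\|\mathbf b\|_2^2/8.$$
The same bound holds for $|z|\ge(1-\alpha)n$. Summing over the columns of $\mathbf U$ shows that these two sets of rows have total leverage at most $d/4$.

By permutation symmetry, every other row has leverage at most $d/\binom n{|z|}\le d\,2^{-\alpha n}$. If $c_k$ is small enough, this is at most $\epsilon$ throughout the stated range. Theorem 1.2 now applies with $d=\Theta_k(n^k)$ and $N=2^n-2$, and gives $Q_\epsilon(\mathbf A_k)=\Omega_k(n^{k-1/2}/\sqrt\epsilon)$. $\square$
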